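# The Price of Eliminating Oscillations in Distributed Stochastic Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods trade speed against stability: aggressive updates make the loss oscillate, and cautious ones are slow. We determine how much of this trade-off is unavoidable. Consider $m$ agents minimizing an $L$-smooth, $\mu$-strongly convex objective with gradient variance at most $\sigma^2$ and initial gap at most $\Delta$. They must reach accuracy $\epsilon\le\Delta/4$, and the true loss at the points where they sample may never rise by more than $h\in[0,\epsilon]$. Let $\kappa=L/\mu$ exceed an absolute constant, and let $D$ be one plus the network diameter. When each sample is evaluated once, we prove that, up to logarithmic factors,

$$D\min\Big\{\kappa,\sqrt{\tfrac{\kappa\Delta}{h}}\Big\}\ \text{rounds}\qquad\text{and}\qquad m\min\Big\{\kappa,\sqrt{\tfrac{\kappa\Delta}{h}}\Big\}+\frac{\sigma^2}{\mu\max\{h,\epsilon/\kappa\}}\ \text{samples}$$

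are necessary and sufficient. The lower bounds cover all randomized methods. The upper bounds come from one restarted momentum method that knows $L$, $\sigma$ and $\Delta$, but neither $\mu$ nor $\epsilon$. Removing oscillations entirely therefore rules out acceleration and multiplies the statistical cost by $\kappa$. We also show that this factor disappears when the sample losses are convex and smooth and each sample is evaluated at two consecutive iterates.

## 1 Introduction

Distributed stochastic optimization lets agents train a common model from local data. When the model is in use during training, its whole loss curve matters, and one wants that curve to fall quickly without rebounding.

Anonymous (n.d.), the starting point of this work, describes these two goals as a dilemma in choosing the stepsize. That paper proposes an adaptive stepsize built from gradients of the same batch at consecutive iterates, and reports stable accuracy curves. Its stochastic theorem bounds the mean-square error by a geometric term plus a noise floor, which does not limit rises of the loss.

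This leaves open whether any algorithm can escape the dilemma. As a rule of thumb, SGD with constant stepsize $\eta$ relaxes in $1/(\eta\mu)$ iterations and hovers $\eta\sigma^2$ above the optimum. The product $\sigma^2/\mu$ does not depend on $\eta$. We show that such a product law binds every method that evaluates each sample once.

Our contributions are as follows. They concern smooth, strongly convex objectives with bounded gradient variance and $0\le h\le\epsilon$. The lower bounds assume $\kappa\ge2^{13}$.

1. We prove lower bounds for every method whose loss rises by at most $h$ with high probability. With one evaluation per sample, reducing the gap from $4\epsilon$ to $\epsilon$ already takes $\Omega(\sigma^2/(\mu h))$ samples when $\epsilon/\kappa\le h\le\epsilon$. Holding oscillations to $h$ thus costs as much as reducing the error to $h$.
2. We give a single algorithm that is optimal for every such $h$. Its sample count is optimal up to logarithmic factors. Its round count is optimal up to a constant, in the worst case over the dimension, when the failure probability is at most a small constant over $\log(\Delta/\epsilon)$.
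3. We quantify how much oscillation acceleration needs. If $h\le\Delta/\kappa$, then $\Omega(D\kappa)$ rounds are necessary, even with exact gradients.
4. We show what the paired evaluations of Anonymous (n.d.) can provide. For convex smooth sample losses, they reduce the cost of a loss curve that never rises from $\tilde\Theta(\kappa+\kappa\sigma^2/(\mu\epsilon))$ to $\tilde\Theta(\kappa+\sigma^2/(\mu\epsilon))$ for one agent. For one agent, we determine the paired complexity for every $h$ up to logarithmic factors.

## 2 Related work

**Optimal stochastic and distributed methods.** Without a limit on oscillations, mini-batched accelerated methods need $\tilde{\mathcal O}(\sqrt\kappa)$ iterations and have statistical cost $\mathcal O(\sigma^2/(\mu\epsilon))$ (Ghadimi & Lan, 2013; Aybat et al., 2019). Network versions are studied by Scaman et al. (2017) and Sun & Yuan (2026). Our round lower bound uses the former's idea of placing information at distant agents. Time-uniform guarantees (Aolaritei et al., 2026) give an envelope for the error, but permit rebounds as large as the envelope.

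**Suppressing oscillations.** Restarts (O'Donoghue & Candès, 2015; Su et al., 2016) and monotone FISTA (Beck & Teboulle, 2009) suppress the ripples of accelerated methods. In discrete time, they do not keep the loss monotone at every point they evaluate. Adaptive sampling (Byrd et al., 2012) obtains descent from large batches and underlies the first phase of our algorithm.

Our second phase builds on frictionless dynamics with restarts (Scagliotti & Colli Franzone, 2022). It uses the fact that bounded momentum forces a small average gradient (Diakonikolas & Jordan, 2021). Its energy estimate is related to the analyses of Joulani et al. (2020) and Cutkosky et al. (2023). Our paired algorithm is a restarted form of SARAH, whose key contraction is due to Nguyen et al. (2017).

**Constraints on exploration.** Safe optimization keeps queries inside a fixed unknown feasible set (Usmanova et al., 2024). Bandits with monotone action sequences (Chen, 2021; Jia et al., 2021) have lower bounds based on a hidden turning point, an idea we also use. Our constraint is on the loss, and the iterates may move in any direction. We know of no earlier matching bounds for it.

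**Notations:** We write $F(x)=f(x)-\min f$, $[z]_+=\max\{z,0\}$ and $c/0=+\infty$. The symbols $\mathcal O,\Omega,\Theta,\lesssim,\gtrsim$ hide absolute constants. A tilde also hides powers of $\log(\kappa\Delta/(\epsilon\delta))$, where $\delta$ is the failure probability.

## 3 Problem formulation

The agents occupy a connected undirected graph of diameter $D-1$. Starting from a common point $x^0$, they solve

$$\min_{x\in\mathbb R^n}f(x)=\frac1m\sum_{i=1}^mf_i(x).\tag{1}$$

**Assumption 1.** *The average $f$ is $\mu$-strongly convex and $L$-smooth, and $F(x^0)\le\Delta$. Each sample drawn by agent $i$ at $x$ gives an estimate $g$ with $\mathbb E[g]=\nabla f_i(x)$ and $\mathbb E\|g-\nabla f_i(x)\|^2\le\sigma^2$. Different samples use independent randomness.*

In round $t$, agent $i$ chooses its iterate $x_i^t$ and draws any number of samples there. It then sends arbitrary messages to its neighbors, which arrive before round $t+1$. A *method* is any randomized rule for these choices. Its oscillation is

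$$\operatorname{osc}=\sup_{s<t}\ \max_{i,j}\ \big[f(x_i^t)-f(x_j^s)\big]_+ .\tag{2}$$

The iterates in (2) are the points where gradients are sampled. Otherwise a method could display $x^0$ until it had finished. The comparison also runs across agents, so that agents left behind at a high loss cannot be used as free probes.

**Definition 1.** *A method is $(h,\epsilon,\delta)$-stable within $\mathcal T$ rounds and $\mathcal S$ evaluations if the following holds on every instance with probability at least $1-\delta$. We have $\operatorname{osc}\le h$, and an iterate with $F\le\epsilon$ appears within $\mathcal T$ rounds and $\mathcal S$ gradient evaluations in total.*

All later iterates then satisfy $F\le\epsilon+h$. Each sample is evaluated once, except where the next assumption is invoked.

**Assumption 2** (paired evaluations)**.** *The estimates have the form $\nabla l(x,\xi)$, where each $l(\cdot,\xi)$ is convex and $L$-smooth. An agent may evaluate a new sample at both its current and its preceding iterate.*

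## 4 Algorithm design

Our algorithms keep a common iterate. The agents compute exact sums along a breadth-first spanning tree and then move simultaneously. Given distinct identifiers, both building the tree and one pass over it take $\mathcal O(D)$ rounds. We use two estimators.

- $\mathrm{Avg}(x,s)$ averages $\max\{1,\lceil\sigma^2/(ms^2)\rceil\}$ samples from each agent. It is unbiased, has variance at most $s^2$, and uses at most $m+\sigma^2/s^2$ samples.
- $\mathrm{Med}(x,a,\ell)$ draws $\lceil8\ell\rceil$ independent copies of $\mathrm{Avg}(x,a/6)$. It returns the copy that is the center of the smallest ball containing more than half of them (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016).

A *step* computes one gradient estimate $G$ in one pass over the tree. We set $\ell_k=\ln(8k^2/\delta)$. In Algorithm 1, $k$ is the number of the current step.

**Algorithm 1** Momentum with an oscillation budget

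1. **Input:** $x=x^0$, $L,\sigma,\Delta,h,\delta$. Set $\eta=\frac1{2L}$, $a=\sqrt{L\Delta}$ and $\Gamma=\sqrt{Lh/8}$.
2. **while** $a^2>Lh$ **do** (Phase I)
3. $\quad G=\mathrm{Med}(x,a,\ell_k)$
4. $\quad$**if** $\|G\|\ge4a$ **then** $x\leftarrow x-\eta G$ **else** $a\leftarrow a/2$
5. **repeat** (Phase II; each repetition is a *window*)
6. $\quad$Let $\ell$ be the value of $\ell_k$ at the window's first step. Set $\tau=\frac{\Gamma}{200\ell}$, $z_0=x$, $P_0=0$.
7. $\quad$**for** $q=0,1,\dots$ **do**
8. $\qquad c_q=\mathrm{Med}(z_q,\tau,\ell_k)$ and $s_q^2=\frac{\ell\tau^2}{3(q+2)\ln^2(q+2)}$
9. $\qquad G_q=$ projection of $\mathrm{Avg}(z_q,s_q)$ onto the ball of radius $2\tau$ about $c_q$
10. $\qquad$**if** $q\ge1$ **then** $P_q=P_{q-1}+G_q$
11. $\qquad$**if** $\|P_q\|\ge\Gamma$ **then** set $x\leftarrow z_q$ and close the window
12. $\qquad z_{q+1}=z_q-\eta(P_q+G_q)$

Phase I takes only descent steps. In Phase II, the loss plus the kinetic energy $\frac\eta2\|P_q\|^2$ can increase only through noise. Line 11 discards the momentum once the kinetic energy reaches $h/32$. This limits every rebound and ensures that each closed window lowers the loss.

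A window can be long only near the optimum. The batch size grows with the age of the window, so it adapts to the current error without knowledge of $\mu$.

With paired evaluations, the gradient can be updated along the path.

**Algorithm 2** Descent with paired evaluations

1. **Input:** $x=x^0$, $L,\sigma,\Delta,\delta$. Set $a=\sqrt{2L\Delta}$.
2. **for** epochs $k=1,2,\dots$ **do**
3. $\quad\eta=1/(10^4L\ell_k)$ and $v=\mathrm{Med}(x,a/16,\ell_k)$
4. $\quad$**while** $\|v\|>3a/8$ **do**
5. $\qquad x'=x-\eta v$; a uniformly random agent draws a sample $\xi$
6. $\qquad v\leftarrow v+\nabla l(x',\xi)-\nabla l(x,\xi)$ and $x\leftarrow x'$
7. $\quad a\leftarrow a/2$

## 5 Convergence results

Throughout, $\epsilon=4^{-J}\Delta$ for an integer $J\ge1$, and $0\le h\le\epsilon$. With $u_j=4^{-j}\Delta$, define

$$T_*=\sum_{j=0}^{J-1}\min\Big\{\kappa,\sqrt{\frac{\kappa u_j}{h}}\Big\},\qquad S_*=\sum_{j=0}^{J-1}\frac{\sigma^2}{\mu\max\{h,u_j/\kappa\}}.\tag{3}$$

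Our first result, proved in Appendix B.2, bounds the cost of Algorithm 1.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 has $\operatorname{osc}\le h$ over its entire infinite run and converges to the minimizer. It also reaches $F\le\epsilon$ within*

$$\mathcal O(DT_*)\ \text{rounds}\quad\text{and}\quad\mathcal O(\Lambda mT_*+\Lambda^3S_*)\ \text{evaluations},\qquad\Lambda=\ln(3T_*/\delta).$$

The next result, proved in Appendix B.3, shows that every term is needed. It applies even to methods that know $\mu$, $\epsilon$ and the graph.

**Theorem 2.** *Let $\kappa\ge2^{13}$, and let a method be $(h,\epsilon,\delta)$-stable within $\mathcal T$ rounds and $\mathcal S$ evaluations under Assumption 1.*

*(a) If $n=1$ and $\delta\le1/(320J)$, then $\mathcal T\gtrsim DT_*$ and $\mathcal S\gtrsim mT_*+S_*$.*

*(b) For every $n\ge1$ and $\delta\le1/320$, the same bounds hold with each sum in (3) replaced by its largest term.*

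The largest terms have orders $\min\{\kappa,\sqrt{\kappa\Delta/h}\}$ and $\sigma^2/(\mu\max\{h,\epsilon/\kappa\})$, and each is at least a $1/J$ fraction of its sum. This gives the formulas in the abstract.

The bound $\mathcal S\gtrsim S_*$ uses identical agents and Gaussian noise. The other two bounds use exact gradients, and exploit that only the average $f$ must be $L$-smooth. If every $f_i$ must be $L$-smooth, the round bound holds with the diameter replaced by the distance between any two sets of at least $m/4$ agents. On a ring, this changes only the constant.

**Corollary 1.** *Under the conditions of Theorem 2(a), zero oscillation has round complexity $\Theta(D\kappa\log(\Delta/\epsilon))$ and sample complexity $\tilde\Theta(m\kappa+\kappa\sigma^2/(\mu\epsilon))$.*

This follows by putting $h=0$ in Theorems 1 and 2. Large-batch gradient descent is therefore optimal, up to logarithmic factors in samples, among methods whose loss never rises. Paired evaluations change this conclusion, as we prove in Appendix B.4.

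**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $K=\ln(2\kappa\Delta/\epsilon)$.*

*(a) With probability at least $1-\delta$, Algorithm 2 has $\operatorname{osc}=0$. It reaches $F\le\epsilon$ within $\mathcal O(D\kappa K\ln(K/\delta))$ rounds and*

$$\mathcal O\Big(\Big((m+\kappa)K+\frac{\sigma^2}{\mu\epsilon}\Big)\ln\frac K\delta\Big)\ \text{evaluations}.$$

*(b) If $\kappa\ge2^{13}$ and $\delta\le1/320$, then in every dimension, every $(h,\epsilon,\delta)$-stable method has*

$$\mathcal S\gtrsim\min\Big\{\kappa,\sqrt{\frac{\kappa\Delta}h}\Big\}+\min\Big\{\kappa,\frac{\sigma^2}{\mu h}\Big\}+\frac{\sigma^2}{\mu\epsilon}.$$

*Under the conditions of (b), the complexity for $m=1$ is therefore $\tilde\Theta\big(\min\{T_*+S_*,\ \kappa+\sigma^2/(\mu\epsilon)\}\big)$.*

## 6 Conclusion

For smooth, strongly convex problems, we have determined the cost of limiting oscillations to any $h\le\epsilon$, up to logarithmic factors. With one evaluation per sample, no stepsize rule or other mechanism avoids this cost. With paired evaluations of convex smooth losses, the leading statistical term is unaffected, up to logarithmic factors.

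The exact logarithms in the sample complexity remain open, as does the paired complexity for general $m$. Our algorithms use known $L$ and $\sigma$ and exact sums over a tree. We have not optimized their constants or tested them experimentally.

## References

Anonymous. Eliminating steady-state oscillations in distributed optimization and learning via adaptive stepsize. Manuscript under double-blind review, n.d.

L. Aolaritei, L. Lévy, F. Bach, and M. I. Jordan. Beyond optimal rates in stochastic optimization: Trajectory-adaptive stopping rules. arXiv:2608.25551, 2026.

N. S. Aybat, A. Fallah, M. Gürbüzbalaban, and A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. *NeurIPS*, 2019.

A. Beck and M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Transactions on Image Processing*, 2009.

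R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 2012.

N. Chen. Multi-armed bandit requiring monotone arm sequences. *NeurIPS*, 2021.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

J. Diakonikolas and M. I. Jordan. Generalized momentum-based methods: A Hamiltonian perspective. *SIAM Journal on Optimization*, 2021.

S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM Journal on Optimization*, 2013.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

S. Jia, A. Li, and R. Ravi. Markdown pricing under unknown demand. SSRN preprint, 2021.

P. Joulani, A. Raj, A. György, and C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. *ICML*, 2020.

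A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Foundations of Computational Mathematics*, 2015.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

A. Scagliotti and P. Colli Franzone. A piecewise conservative method for unconstrained convex optimization. *Computational Optimization and Applications*, 2022.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

W. Su, S. Boyd, and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *JMLR*, 2016.

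M. Sun and K. Yuan. Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496, 2026.

I. Usmanova, Y. As, M. Kamgarpour, and A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. *JMLR*, 2024.

# Appendix

## A Notations

Let $x^*$ be the minimizer. Strong convexity gives $\frac\mu2\|x-x^*\|^2\le F(x)\le\|\nabla f(x)\|^2/(2\mu)$. Within a window, we write $P_{-1}=0$ and

$$e_q=G_q-\nabla f(z_q),\qquad E_q=f(z_q)+\frac\eta2\|P_q\|^2,\qquad H=\frac{\eta\Gamma^2}2=\frac h{32}.$$

## B Proofs of the results

### B.1 Technical lemmas

**Lemma 1.** *(a) With probability at least $1-e^{-\ell}$, $\|\mathrm{Med}(x,a,\ell)-\nabla f(x)\|\le a$.*

*(b) Condition on the past and on $c_q$, and suppose $\|c_q-\nabla f(z_q)\|\le\tau$. Then $\|e_q\|\le3\tau$, $\mathbb E\|e_q\|^2\le s_q^2$ and $\|\mathbb Ee_q\|\le s_q^2/(4\tau)$.*

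*Proof.* (a) By Chebyshev's inequality, each copy is within $a/3$ of $\nabla f(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half are this close with probability at least $1-e^{-\ell}$. The selected ball then has radius at most $2a/3$ and contains one of these copies.

(b) Let $Y=\mathrm{Avg}(z_q,s_q)$ and $\rho=\|Y-\nabla f(z_q)\|$. The ball in Line 9 contains the ball of radius $\tau$ about $\nabla f(z_q)$. Hence $\|e_q\|\le\min\{3\tau,\rho\}$ and $\|G_q-Y\|\le[\rho-\tau]_+\le\rho^2/(4\tau)$. Taking expectations proves the claim. □

**Lemma 2** (Pinelis, 1994, Theorem 3.4, in Bernstein form)**.** *Let a martingale in a Euclidean space start at zero and have increments of norm at most $B$. Suppose the conditional second moments of its increments sum to at most $V$. With probability at least $1-2e^{-\ell}$, its norm never exceeds $\sqrt{2V\ell}+\frac23B\ell$.*

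**Lemma 3.** *With probability at least $1-\delta$, every call to $\mathrm{Med}$ in Algorithm 1 attains its stated accuracy, and in every window, for every $q$,*

$$\Big\|\sum_{i=0}^qe_i\Big\|\le\frac\Gamma{16},\qquad\Big|\sum_{i=0}^q\langle e_i,P_{i-1}\rangle\Big|\le\frac{\Gamma^2}{16},\qquad\sum_{i=0}^q\|e_i\|^2\le\frac{\Gamma^2}{40}.\tag{4}$$

*Proof.* Condition on the history at the opening of a window, and set

$$\zeta_q=\big(e_q,\ \langle e_q,P_{q-1}\rangle/\Gamma,\ \|e_q\|^2/(3\tau)\big).$$

Replace $\zeta_q$ by zero if $c_q$ is inaccurate or the window has already closed. Since $\|P_{q-1}\|<\Gamma$, Lemma 1(b) gives $\|\zeta_q\|\le\sqrt3\|e_q\|$ and $\|\zeta_q\|\le3\sqrt3\tau$. It also bounds the norm of the conditional mean of $\zeta_q$ by $s_q^2/\tau$.

We have $\sum_qs_q^2\le\ell\tau^2$, because $\sum_{i\ge2}1/(i\ln^2i)<3$. Apply Lemma 2 to the centered sequence with $B=11\tau$ and $V=3\ell\tau^2$. With probability at least $1-2e^{-\ell}$, all partial sums of the $\zeta_q$ have norm at most

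$$\Big(1+\sqrt6+\frac{22}3\Big)\ell\tau\le11\ell\tau\le\frac\Gamma{16}.$$

This implies (4), since $3\tau\Gamma/16\le\Gamma^2/40$. Each step calls $\mathrm{Med}$ once and opens at most one window. The total failure probability is therefore at most $\sum_k3e^{-\ell_k}\le\delta$. □

**Lemma 4.** *On the event of Lemma 3, any two indices $s<q$ of a window satisfy*

$$E_q+\frac\eta4\sum_{i=s}^{q-1}\|G_i\|^2\le E_s+\frac H2.\tag{5}$$

*Proof.* Put $d_q=\nabla f(z_q)-\nabla f(z_{q-1})$. Convexity and smoothness give

$$f(z_q)-f(z_{q-1})\le\langle\nabla f(z_q),z_q-z_{q-1}\rangle-\frac{\|d_q\|^2}{2L}=-\eta\langle G_q-e_q,P_{q-1}+G_{q-1}\rangle-\eta\|d_q\|^2.$$

The kinetic energy changes by $\eta\langle G_q,P_{q-1}\rangle+\frac\eta2\|G_q\|^2$. Adding the two,

$$\begin{aligned}\frac{E_q-E_{q-1}}\eta&\le\langle e_q,P_{q-1}+G_{q-1}\rangle+\frac12\|G_q-G_{q-1}\|^2-\frac12\|G_{q-1}\|^2-\|d_q\|^2\\&\le\langle e_q,P_{q-1}\rangle+3\|e_q\|^2+2\|e_{q-1}\|^2-\frac14\|G_{q-1}\|^2.\end{aligned}$$

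The second line uses $\frac12\|G_q-G_{q-1}\|^2\le\|d_q\|^2+\|e_q-e_{q-1}\|^2$ and $\langle e_q,G_{q-1}\rangle\le\|e_q\|^2+\frac14\|G_{q-1}\|^2$. On summing, (4) bounds the noise terms by $\eta(\Gamma^2/8+5\Gamma^2/40)=H/2$. □

### B.2 Proof of Theorem 1

We work on the event of Lemma 3.

**Oscillation.** A move in Phase I has $\|G-\nabla f(x)\|\le\|G\|/4$, and so $\|G\|\ge\frac45\|\nabla f(x)\|$. By smoothness, it lowers $f$ by at least

$$\frac{\|G\|^2}{4L}\ge\max\Big\{4h,\frac{8F(x)}{25\kappa}\Big\}.\tag{6}$$

Just after a halving, $\|\nabla f(x)\|\le10a$. Hence

$$F(x)\le50a^2/\mu\tag{7}$$

throughout Phase I, the initial case following from $a^2=L\Delta$. In particular, Phase II starts with $F\le50\kappa h$.

In a window, the kinetic energy starts at zero, stays below $H$ before closing, and is at least $H$ at closing. For $s<q$, (5) therefore gives

$$f(z_q)\le f(z_0)+\frac H2,\qquad f(z_q)\le f(z_s)+\frac{3H}2.\tag{8}$$

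If $q$ closes the window, it gives

$$f(z_q)\le f(z_0)-\frac H2,\qquad f(z_q)\le f(z_s)+\frac H2.\tag{9}$$

The starting values of the windows thus decrease. Combining (6), (8) and (9), we obtain $\operatorname{osc}\le3H/2\le h$.

**Stages.** Assign a step to stage $j$ if the smallest gap so far, including that of the current iterate, lies in $(u_j/4,u_j]$. Fix $j<J$ and write $u=u_j$. Then $h\le u/4$, and every step of this stage has $u/4<F\le2u$.

We show below that there are $\mathcal O(T_*)$ steps in all these stages. This justifies using $\ell_k\lesssim\Lambda$ when counting samples.

**Cost of Phase I.** By (6), stage $j$ contains $\mathcal O(\min\{\kappa,u/h\})$ moves. This is $\mathcal O(\min\{\kappa,\sqrt{\kappa u/h}\})$. By (7), each move uses $\mathcal O(\Lambda(m+\sigma^2/(\mu u)))$ samples. Since

$$\min\Big\{\kappa,\frac uh\Big\}\frac{\sigma^2}{\mu u}=\frac{\sigma^2}{\mu\max\{h,u/\kappa\}},$$

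all moves together use $\mathcal O(\Lambda(mT_*+S_*))$ samples.

Before the gap reaches $\epsilon$, (7) gives $a^2\ge\mu\epsilon/50$. There are therefore $\mathcal O(J+\ln\kappa)$ halvings, which is $\mathcal O(T_*)$ because $T_*\ge J\sqrt\kappa$. Their terms $\sigma^2/a^2$ sum geometrically to $\mathcal O(\sigma^2/(\mu\epsilon))=\mathcal O(S_*)$.

**Cost of Phase II.** A stage that meets Phase II has $u<200\kappa h$. Consider $N$ consecutive steps $q=s+1,\dots,s+N$ of one window, with $s\ge0$. Suppose they all lie in stage $j$ and none closes the window.

Let $\bar P_q=P_q-\sum_{i=0}^qe_i$. For $q\ge1$, we have $\bar P_q-\bar P_{q-1}=\nabla f(z_q)$. Before closing, (4) gives $\|\bar P_q\|\le17\Gamma/16$. For the steps considered,

$$\|z_{q+1}-z_q\|=\eta\|2P_q-P_{q-1}\|\le3\eta\Gamma,\qquad\|z_q-x^*\|\le2\sqrt{u/\mu}.$$

Convexity and summation by parts yield

$$\begin{aligned}\frac{Nu}4&\le\sum_{q=s+1}^{s+N}\langle\nabla f(z_q),z_q-x^*\rangle\\&=\langle\bar P_{s+N},z_{s+N}-x^*\rangle-\langle\bar P_s,z_{s+1}-x^*\rangle-\sum_{q=s+1}^{s+N-1}\langle\bar P_q,z_{q+1}-z_q\rangle\\&\le5\Gamma\sqrt{u/\mu}+7NH.\end{aligned}$$

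Since $7H\le u/16$, we get $N\le10\sqrt{\kappa h/u}$. Including its first and last steps, a window thus has at most $2+10\sqrt{\kappa h/u}\le40\sqrt{\kappa h/u}$ steps in stage $j$. Summing this geometric bound over the stages met by the window shows that every step of stage $j$ has

$$q+1\le80\sqrt{\kappa h/u}.\tag{10}$$

By (9), at most $2+4u/H\lesssim u/h$ windows meet the stage. It therefore contains $\mathcal O(\sqrt{\kappa u/h})$ steps of Phase II.

Since $\ln(q+2)\le\ell_k$, Lines 8 and 9 use $\mathcal O\big(m\Lambda+\Lambda^3\sigma^2(q+1)/(Lh)\big)$ samples. By (10), the second term sums over the stage to

$$\mathcal O\Big(\sqrt{\frac{\kappa u}h}\cdot\frac{\Lambda^3\sigma^2}{Lh}\cdot\sqrt{\frac{\kappa h}u}\Big)=\mathcal O\Big(\frac{\Lambda^3\sigma^2}{\mu h}\Big).$$

As $u<200\kappa h$, the quantities $\sqrt{\kappa u/h}$ and $\sigma^2/(\mu h)$ are within constants of the $j$th terms in (3). Summing over $j$ and charging $\mathcal O(D)$ rounds per step proves both cost bounds.

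**Convergence.** If $h=0$, the run is monotone and the bounds hold for every $J$. If $h>0$, then (6) and (9) show that Phase I ends and only finitely many windows close. In the last window, (4) and (5) give $e_q\to0$ and $G_q\to0$. Hence $\nabla f(z_q)\to0$ and $z_q\to x^*$. □

### B.3 Proof of Theorem 2

We hide a convex barrier at a random position on a quadratic slope. A method that passes this position before detecting the barrier raises its loss by more than $h$.

Truncate the run as soon as it would exceed either budget. Let $R_j=\sqrt{2u_j/\mu}$ and $L'=L/8$. The *base instance* has $f_i(x)=f^0(x)=\frac\mu2\|x\|^2$ for all $i$, and $x^0=(-R_0,0,\dots,0)$. Its gradients are either exact or have additive $N(0,\sigma^2)$ noise in the first coordinate $x_{(1)}$. We write $\mathbb P_0$ and $\mathbb E_0$ for this run.

A *barrier instance* has objective

$$f^b(x)=f^0(x)+w(x_{(1)}-b),\qquad b\ge-R_0,$$

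where $w$ is convex, $L'$-smooth and zero on $(-\infty,0]$. This objective is $\mu$-strongly convex and $L$-smooth, and its initial gap is at most $\Delta$.

Define the frontier and the best base loss by

$$M_t=\max_{i,\ s\le t}(x_i^s)_{(1)},\qquad\phi_t=\min_{i,\ s\le t}f^0(x_i^s).$$

Fix $j<J$, and write $u=u_j$, $R=R_j$ and $g=\mu R$. Fix $0<r\le R/8$, and let $b$ be uniform on $[-7R/8,-5R/8]$. Let $t_1$ be the first round with $M_t>b$, and $t_2$ the first with $M_t\ge b+r$. Put $p=M_{t_2}-b\ge r$, and define

$$\mathcal E_b=\{t_2<\infty,\ \ \phi_{t_1-1}-\phi_{t_2}\le16gp\}.$$

This event is determined once the iterates of round $t_2$ are chosen.

**Lemma 5.** *If $\delta\le1/(320J)$, and either $n=1$ or $J=1$, then $\mathbb E_b\mathbb P_0(\mathcal E_b)\ge2/3$.*

*Proof.* Let $\mathcal G$ be the event that the frontier reaches $-R/2$, and that $\phi_t\le u$ in the last round with $M_t\le-7R/8$. An iterate with $f^0\le\epsilon$ has first coordinate at least $-R/2$. So for $j=0$, we have $\mathbb P_0(\mathcal G)\ge1-\delta$.

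Now let $n=1$. Let $\mathcal B_i$ be the event that the frontier jumps by at least $R_i/16$, in one round, from a point $y\in[-R_i,-R_i/2)$. Take $w(z)=\frac{L'}2[z]_+^2$ at every agent, with its position $b'$ uniform on $[-R_i,0]$. Couple the two runs by using the same noise and internal randomness.

With probability $1/32$, we have $b'\in[y,y+R_i/32]$, and the runs then agree through the jump. The jump ends at $b'+p'$ with $p'\ge R_i/32$, and has length at most $2p'$. Since $\kappa\ge2^{13}$, the loss rises by at least

$$\frac{L'p'^2}2-2\mu R_ip'\ge\frac{L'p'^2}4\ge\frac{\kappa u_i}{2^{14}}>h.$$

Stability therefore gives $\mathbb P_0(\mathcal B_i)\le32\delta$.

If the frontier skips $[-R,-7R/8]$, it jumps by more than $|y|/8$ from some $y<-R$. Then $\mathcal B_i$ occurs for some $i<j$. If it visits that interval, then $\phi_t\le u$ from that round on. In both cases of the lemma, we conclude that $\mathbb P_0(\mathcal G)\ge1-\delta-32j\delta\ge0.9$.

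Fix a run in $\mathcal G$. Define a measure $\nu$ by placing mass $\phi_{t-1}-\phi_t$ at $M_t$ for each round with $M_t>-7R/8$. Its total mass is at most $u$. If $\mathcal E_b$ fails, then $\nu([b,b+p])>16gp$.

The one-dimensional maximal inequality states that the union of the intervals $I$ with $\nu(I)>\lambda|I|$ has length at most $2\nu(\mathbb R)/\lambda$. The failing positions therefore have measure at most $2u/(16g)=R/16$. This is a quarter of the range of $b$, and $0.9\cdot\frac34\ge\frac23$. □

On $\mathcal E_b$, the functions $f^b$ and $f^0$ agree at all iterates before round $t_1$. Some iterate of round $t_2$ has $f^b\ge\phi_{t_2}+w(p)$. So on the barrier instance, $\mathcal E_b$ forces $\operatorname{osc}>h$, provided that

$$w(p)-16gp>h\quad\text{for all }p\ge r.\tag{11}$$

Let $N(b)$ count the base run's evaluations with first coordinate in $(b,b+r)$. Let $N_j$ count those with first coordinate in $I_j=(-R_j,-R_j/2)$. Let $T_j$ count the rounds with $M_t\in I_j$. Averaging over $b$ gives

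$$\mathbb E_bN(b)\le\frac{4r}RN_j,\qquad\mathbb E_b\big[(t_2-t_1)\mathbf 1_{\mathcal E_b}\big]\le\frac{4r}RT_j.\tag{12}$$

The intervals $I_j$ are disjoint, so $\sum_jN_j\le\mathcal S$ and $\sum_jT_j\le\mathcal T$.

**The noise term.** Suppose $\sigma>0$. Use Gaussian noise and $f_i=f^b$ for all $i$, with

$$w'(z)=\min\{L'[z]_+,32g\},\qquad r=\frac h{16g}+\frac{64g}{L'}.$$

Then $w(p)\ge32gp-512g^2/L'$, which implies (11). Also, $r/R=h/(32u)+512/\kappa\le1/8$.

Stop the transcript when the iterates of round $t_2$ have been chosen. Until then, only samples with first coordinate in $(b,b+r)$ have different laws under the two instances. Their means differ by at most $32g$. By the chain rule, the Kullback–Leibler divergence of the base transcript from the barrier transcript is at most $512g^2\,\mathbb E_0N(b)/\sigma^2$.

The event $\mathcal E_b$ has probability at most $\delta$ on the barrier instance. By Lemma 5 and the inequalities of Pinsker and Jensen, the divergence averaged over $b$ is at least $2(2/3-\delta)^2\ge1/2$. With (12) and $g^2=2\mu u$,

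$$\mathbb E_0N_j\ge\frac R{4r}\cdot\frac{\sigma^2}{1024g^2}\gtrsim\frac{\sigma^2}{\mu\max\{h,u/\kappa\}}.\tag{13}$$

**The round term.** Use exact gradients, with

$$w(z)=\frac{L'}2[z]_+^2,\qquad r=\frac{64g}{L'}+2\sqrt{\frac h{L'}}.$$

For $p\ge r$, the quantity $L'p^2/4$ is at least $16gp$ and exceeds $h$, so (11) holds. Moreover,

$$\frac rR=\frac{512}\kappa+4\sqrt{\frac h{\kappa u}}\le\frac18.\tag{14}$$

Give one agent, the *holder*, the function $f^0+m\,w(x_{(1)}-b)$. Give $f^0$ to the others. Couple the runs by using the same internal randomness. The holder's observations cannot differ before round $t_1$. An agent at distance $d$ from it therefore has unchanged iterates in all rounds before $t_1+\max\{1,d\}$.

Choose two candidate holders at distance $D-1$, and put $d_0=\max\{1,(D-1)/2\}\ge D/3$. The agent attaining $M_{t_2}$ is at distance at least $(D-1)/2$ from one of them. If $\mathcal E_b$ occurs and $t_2-t_1<d_0$, the method therefore fails on at least one of these two instances. This has probability at most $2\delta$.

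Lemma 5 now gives $\mathbb E_b\mathbb P_0(\mathcal E_b,\ t_2-t_1\ge d_0)\ge1/2$. By (12) and (14),

$$\mathbb E_0T_j\ge\frac{d_0R}{8r}\gtrsim D\min\Big\{\kappa,\sqrt{\frac{\kappa u}h}\Big\}.\tag{15}$$

If every $f_i$ must be $L$-smooth, replace each candidate holder by a set of at least $m/4$ agents sharing the barrier equally. The local smoothness is then at most $\mu+4L'\le L$, and the same argument applies.

**The term $mT_*$.** Use the same barrier with a uniformly random holder. The runs agree through the choices of round $t_2$ unless the holder samples with first coordinate in $(b,b+r)$. This has probability at most $\mathbb E_0N(b)/m$. Hence $\mathbb E_b\mathbb E_0N(b)\ge m(2/3-\delta)$, and

$$\mathbb E_0N_j\gtrsim m\min\Big\{\kappa,\sqrt{\frac{\kappa u}h}\Big\}.\tag{16}$$

Summing each of (13), (15) and (16) over $j$ proves (a). For (b), a stable method for $(\Delta,\epsilon)$ is also one for $(u_j,u_j/4)$. Apply the case $J=1$, which holds in every dimension, to each such pair. □

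### B.4 Proof of Theorem 3

**(a)** We show by induction that $\|\nabla f(x)\|\le a$ at the start of each epoch. This holds initially by smoothness.

Fix an epoch in which it holds, and put $\ell=\ell_k$ and $\gamma=\eta L=10^{-4}/\ell$. With probability at least $1-e^{-\ell}$, the initial estimate $v_0$ has error at most $a/16$, so $\|v_0\|\le2a$. Condition on such a $v_0$.

Let $d_t=v_{t+1}-v_t$, with $d_t=0$ after the epoch ends. Co-coercivity of the sampled gradient gives $\langle d_t,-\eta v_t\rangle\ge\|d_t\|^2/L$. Hence

$$\|v_{t+1}\|^2\le\|v_t\|^2-\|d_t\|^2/\gamma.$$

On every sample path, therefore, $\sum_t\|d_t\|^2\le4\gamma a^2$ and $\|d_t\|\le2\gamma a$.

If $0\le Y\le B$, then $\mathbb Ee^{-Y/B}\le e^{-\mathbb EY/(2B)}$. Take $B=4\gamma^2a^2$, and write $\mathbb E_t$ for expectation given the past. It follows that

$$\exp\Big(\frac1B\sum_{i\le t}\big(\tfrac12\mathbb E_i\|d_i\|^2-\|d_i\|^2\big)\Big)$$

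is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$,

$$\sum_t\mathbb E_t\|d_t\|^2\le8\gamma a^2+8\gamma^2a^2\ell\le9\gamma a^2.$$

The change in $v-\nabla f(x)$ during the epoch is the martingale $\sum_t(d_t-\mathbb E_td_t)$. Stop it before the preceding sum exceeds $9\gamma a^2$, and apply Lemma 2 with increment bound $4\gamma a$. With probability at least $1-2e^{-\ell}$, its norm stays below

$$\Big(\sqrt{18\gamma\ell}+\frac83\gamma\ell\Big)a<\frac a{16}.$$

So, except with probability $4e^{-\ell}$, we have $\|v-\nabla f(x)\|\le a/8$ throughout the epoch. Each move has $\|v\|>3a/8$, and lowers $f$ by at least

$$\eta\Big(\frac23-\frac\gamma2\Big)\|v\|^2\ge\frac{\eta a^2}{15}.$$

The epoch starts with $F\le a^2/(2\mu)$, so it ends after $\mathcal O(\kappa\ell)$ moves. At that point $\|\nabla f(x)\|\le a/2$, which completes the induction. The total failure probability is at most $\sum_k4e^{-\ell_k}\le\delta$.

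The gap is at most $\epsilon$ once $a^2\le2\mu\epsilon$, which takes $\mathcal O(K)$ epochs. Epoch $k$ uses $\mathcal O(D\kappa\ell_k)$ rounds and $\mathcal O(\ell_k(m+\kappa+\sigma^2/a^2))$ evaluations. Summing over the epochs proves (a).

**(b)** Use the exact base instance of Appendix B.3 with $J=1$ and $u=\Delta$. Lemma 5 and (12) apply unchanged.

For the first term, give every agent the quadratic barrier used in (14). These deterministic losses satisfy Assumption 2. The runs agree through the choices of round $t_2$ unless $N(b)\ge1$. Hence $\mathcal S\gtrsim R/r\gtrsim\min\{\kappa,\sqrt{\kappa\Delta/h}\}$.

For the second term, hide the barrier in rare samples. Set

$$\pi=\max\Big\{\frac{2^{13}}\kappa,\ \min\Big\{1,\frac{1024g^2}{\sigma^2}\Big\}\Big\},\qquad w'(z)=\min\{\pi L'[z]_+,32g\},\qquad r=\frac h{16g}+\frac{64g}{\pi L'}.$$

Let the sample loss be $f^0+w(x_{(1)}-b)/\pi$ with probability $\pi$, and $f^0$ otherwise. Each loss is convex and $L$-smooth. The gradient variance is at most $1024g^2(1-\pi)/\pi\le\sigma^2$. As before, (11) holds and $r\le R/8$.

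The coupled runs agree until a sample of the first kind is evaluated beyond $b$. Before round $t_2$, this has probability at most $\pi\mathbb E_0N(b)$. Lemma 5 and (12) give

$$\mathcal S\gtrsim\frac R{\pi r}=\Big(\frac{\pi h}{32u}+\frac{512}\kappa\Big)^{-1}\gtrsim\min\Big\{\kappa,\frac{\sigma^2}{\mu h}\Big\}.$$

For the third term, start at $x^0=0$ with losses $\frac\mu2\|x\|^2-\xi x_{(1)}$, where $\xi\sim N(\pm2\sqrt{\mu\epsilon},\sigma^2)$. The initial gap is $2\epsilon$. An $\epsilon$-solution for the wrong sign has gap at least $(4-\sqrt2)^2\epsilon/2>2\epsilon+h$.

A successful run therefore visits an $\epsilon$-solution for the correct sign only, and so identifies that sign. One sample contributes divergence at most $8\mu\epsilon/\sigma^2$, whether it is evaluated once or twice. Pinsker's inequality gives $\mathcal S\gtrsim\sigma^2/(\mu\epsilon)$, which completes (b).

Finally, let $m=1$. If $\sigma^2/(\mu h)\ge\kappa$, the bound in (b) is $\Omega(\kappa+\sigma^2/(\mu\epsilon))$, and Algorithm 2 matches it up to logarithmic factors. Otherwise it is $\Omega((T_*+S_*)/J)$, and Algorithm 1 matches it up to logarithmic factors. □
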